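# Read the Certificate, Not the Index: A Short Proof of the DeMem Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A language agent with a fixed memory budget must decide which histories may share a memory state. Zou et al. (2026) propose the learner DeMem for this problem and bound its regret by a certified compression term, a statistical term and an exploration term. We prove their theorem in a few lines, for their algorithm and with probability one, using no concentration inequality and no bandit analysis. The proof is short because the bound is weaker than it appears: its compression price is a maximum over epochs, and the price of the second epoch always equals one. We therefore also settle the informative version, in which each round pays the price of its own epoch. That version holds after a one-line restriction of the action rule, again without bandit analysis. Without the restriction it is false, even with one memory state, two actions and noiseless rewards.

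## 1 Introduction

Language agents that work over many sessions accumulate more history than they can consult when they act. Zou et al. [14] model this constraint as a contextual bandit whose contexts are routed to $K$ memory slots. Their learner, DeMem, regroups the contexts in epochs of doubling length. It certifies an upper bound on the decision loss of each grouping and runs an upper confidence bound (UCB) rule in each slot.

Their main guarantee [14, Theorem 4] states that, with probability at least $1-\delta$,

$$
\mathrm{Reg}(T)\le T\cdot O(\bar\epsilon^{\rm cert}_T)+\tilde O(\sqrt{AKT})+O(AN_TB_T). \tag{1}
$$

Here $\bar\epsilon^{\rm cert}_T$ is the largest certified price of an epoch, $A$ is the number of actions, $N_T$ is the number of contexts seen, and $B_T$ is an exploration threshold. The only earlier argument we know is the sketch in [14, Appendix C.5]. It combines uniform confidence bounds, an appeal to UCB analysis in every epoch, and a count of exploration rounds.

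None of these ingredients is needed for (1). When the second epoch starts, DeMem has seen a single reward, so all its confidence intervals equal $[0,1]$. That epoch has price one, and the first term of (1) already covers the largest possible regret.

We organize the results around three questions.

- **What does the stated bound require? — One evaluation of the certificate.** We prove (1) for the unmodified algorithm, for all parameters and on every sample path (Theorem 1). This proof uses neither of the other two results.
- **Does an informative bound also have a short proof? — Yes, if the learner obeys its certificate.** Restricting UCB to certified actions replaces the maximum price by the time average and reduces the statistical term to $O(1+\log(1/\delta))$ (Theorem 2).
- **Could a better analysis give that bound for DeMem itself? — No.** DeMem can have linear regret while its average price tends to zero (Theorem 3).

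## 2 Related Work

**State abstraction and grouped contexts.** Merging states that support the same decisions is a classical subject [10]. Bandits whose contexts form groups with identical mean rewards were studied by Lee et al. [9], and Lu and Zhang [12] obtained the optimal regret rate up to logarithmic factors. DeMem asks only that a group share a near-optimal action. Reward levels can then differ within a slot, and our counterexample exploits this freedom.

**Certificates and unseen contexts.** Bounding a policy's loss by the difference of an upper and a lower confidence bound is the idea behind the policy certificates of Dann et al. [3]. The certificates used here and the count of exploration rounds come from [14]; we reprove what we need. To handle contexts that first arrive during an epoch, we apply the standard exponential-moment method for adapted events [4] to the missing mass [5]. The sketch in [14] does not account for these contexts separately.

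**Failures of pooled estimates.** UCB [1] can be made to abandon its best action by corrupted rewards [8], overridden actions [11], or a change in the environment. For the last case, Mendelson and Tadmor [13] tune the rewards so that the best action's index stays below a rival's. Our counterexample ends with a lock of the same kind. Qin and Russo [7] show how pooling over a changing mixture of contexts confounds a learner. In our example the environment is stationary, and the learner's own exploration causes the confounding.

## 3 Problem Setup and Certificates

This section restates the model, certificates and algorithm of [14, Sections 3–4 and Appendices C.1–C.4].

### 3.1 Contextual decision model

There are $N$ contexts and $A$ actions. A context stands for a history–query pair, but its internal structure plays no role here. In round $t$, a context $X_t$ is drawn from a fixed distribution, independently of the past. The learner plays $A_t$ and receives $R_t\in[0,1]$, whose mean given the past, $X_t$ and $A_t$ is $\mu(X_t,A_t)$. Put

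$$
\Delta(x,a)=\max_{a'}\mu(x,a')-\mu(x,a)\in[0,1],\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T\Delta(X_t,A_t),
$$

and let $N_T=|\{X_1,\dots,X_T\}|$. For a budget $K\ge1$, a confidence parameter $\delta\in(0,1)$ and a resolution $\gamma>0$, define

$$
L_t=\log\frac{4NAt^2}{\delta},\qquad
\ell_t=\log\frac{4AKt^2}{\delta},\qquad
B_t=\Bigl\lceil\frac{8L_t}{\gamma^2}\Bigr\rceil .
$$

Logarithms are natural unless a base is shown. The notation $\tilde O$ hides factors polylogarithmic in $N,A,K,T$ and $1/\delta$.

### 3.2 Certified compression price

Let $n_t(x,a)$ and $\hat\mu_t(x,a)$ be the count and average reward of $(x,a)$ before round $t$. The confidence interval is $[0,1]$ if $n_t(x,a)=0$. Otherwise it is

$$
[\mathrm{LCB}_t(x,a),\mathrm{UCB}_t(x,a)]
=\Bigl\{z\in[0,1]:\ |z-\hat\mu_t(x,a)|\le\sqrt{L_t/(2n_t(x,a))}\Bigr\}. \tag{2}
$$

The certified gap is

$$
\overline\Delta_t(x,a)=\max_{a'}\mathrm{UCB}_t(x,a')-\mathrm{LCB}_t(x,a)\in[0,1].
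$$

Epoch $e$ consists of the rounds $t_e\le t<2t_e$, where $t_e=2^{e-1}$. At its start, the contexts already seen are partitioned into clusters $C_{e,1},\dots,C_{e,K}$, some possibly empty. The epoch's price and the price appearing in (1) are

$$
\epsilon^{\rm cert}_e=\max_m\,\min_a\,\max_{x\in C_{e,m}}\overline\Delta_{t_e}(x,a),
\qquad
\bar\epsilon^{\rm cert}_T=\max_{e\le\lceil\log_2T\rceil}\epsilon^{\rm cert}_e. \tag{3}
$$

An empty maximum is zero.

### 3.3 The learner

> **Algorithm 1: DeMem** ([14, Algorithm 3]).
> At the start of each epoch, form the clusters and reset all slot counts $n_{m,a}$ and slot averages $\hat\mu_{m,a}$ to zero. In each round $t$:
>
> 1. **Route.** Let $m$ be the index of the cluster containing $X_t$. If there is none, obtain $m$ from a fallback router.
> 2. **Explore.** If $\min_a n_t(X_t,a)<B_t$, play an action attaining this minimum. We call such a round *forced*.
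> 3. **Exploit.** Otherwise, play an action maximizing the index $\hat\mu_{m,a}+\sqrt{2\ell_t/\max\{1,n_{m,a}\}}$.
> 4. **Update.** In either case, add the reward to both the context statistics and the slot statistics.

Zou et al. form the clusters by greedy graph coloring. All our results hold for every partition rule and fallback router, and hence for theirs.

## 4 Online Learning with Certified Prices

### 4.1 The stated regret guarantee

**Theorem 1** (Theorem 4 of [14], pathwise). *On every run of DeMem, $\bar\epsilon^{\rm cert}_T=1$ for all $T\ge3$, and*

$$
\mathrm{Reg}(T)\le T\,\bar\epsilon^{\rm cert}_T+2\qquad\text{for all }T\ge1.
$$

*In particular, (1) holds with probability one.*

Appendix B.1 contains the proof. The theorem also shows that (1) is vacuous, in that it adds nothing to $\mathrm{Reg}(T)\le T$. It therefore cannot support a claim of near-minimax regret.

### 4.2 Charging each epoch its own price

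Let $e(t)$ be the epoch containing round $t$, and put

$$
S_T=\sum_{t=1}^T\epsilon^{\rm cert}_{e(t)}.
$$

The sketch in [14] reaches this sum before bounding it by the maximum. The informative statement it aims at is thus

$$
\mathrm{Reg}(T)\le O(S_T)+\tilde O(\sqrt{AKT})+O(AN_TB_T)
\quad\text{with probability at least }1-\delta. \tag{4}
$$

Computing the price (3) already identifies a good action for each slot. Define **guarded DeMem** by restricting the maximization in Step 3 to

$$
\mathcal A_{e,m}=\bigl\{a:\ \overline\Delta_{t_e}(x,a)\le\epsilon^{\rm cert}_e\ \text{ for all }x\in C_{e,m}\bigr\}. \tag{5}
$$

This set is nonempty by (3). It depends only on the epoch and the slot, so no memory states are added.

**Theorem 2** (Upper bound with the guard). *For every $T\ge1$, with probability at least $1-\delta$, guarded DeMem satisfies*

$$
\mathrm{Reg}(T)\le S_T+AN_TB_T+4N_T+5\log_2(12/\delta).
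$$

*In particular, it satisfies (4).*

The proof, in Appendix B.2, never uses the UCB index. No $\sqrt{AKT}$ term is needed because the certified prices already include the estimation error.

**Theorem 3** (Lower bound without the guard). *There is a sequence of instances with $K=1$, $A=2$, deterministic rewards and one action optimal in every context, together with parameters $\gamma,\delta\in(0,1)$ and horizons $T\to\infty$, for which*

$$
\log(1/\delta)=\Theta(\log^4T),\qquad ANB_T=O(\sqrt T),
$$

*and, with probability $1-o(1)$, DeMem satisfies*

$$
S_T=O\bigl(T/\sqrt{\log T}\bigr),\qquad \mathrm{Reg}(T)\ge10^{-5}\,T.
$$

*Ties may be broken by either fixed order of the actions. Hence (4) is false for DeMem.*

The proof is in Appendix B.3. Since one action is optimal everywhere, replacing certified prices by true compression losses does not rescue (4).

The step of the sketch that fails is the treatment of unforced rounds as an ordinary bandit problem. Whether a round is forced depends on its context. Just after $B_t$ increases, exploration can divert almost all high-reward contexts to the worse action. The better action is then judged only on low-reward contexts, and UCB stops playing it.

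## 5 Conclusion

The DeMem regret bound follows from the value of one early certificate. Its informative, time-averaged form fails for the original algorithm. That form becomes true once the learner is restricted to the actions it has certified, and the proof then reduces to counting the rounds in which no certificate applies.

## References

[1] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256, 2002.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19:357–367, 1967.

[3] C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019. arXiv:1811.03056.

[4] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1:910–925, 1973.

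[5] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika* 40:237–264, 1953.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

[7] C. Qin and D. Russo. Adaptive experimentation in the presence of exogenous nonstationary variation. arXiv:2202.09036, 2022.

[8] K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018. arXiv:1810.12188.

[9] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, et al. Context-lumpable stochastic bandits. arXiv:2306.13053, 2023.

[10] L. Li, T. J. Walsh and M. L. Littman. Towards a unified theory of state abstraction for MDPs. *AI&M*, 2006.

[11] G. Liu and L. Lai. Action-manipulation attacks against stochastic bandits: Attacks and defense. arXiv:2002.08000, 2020.

[12] C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

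[13] G. Mendelson and E. Tadmor. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620, 2025.

[14] M. Zou, Z. Guo, L. Liang, Z. Wang, Q. Wang, Q. Wen, I. King, L. Qu and Z. Xu. Remember the decision, not the description: A rate-distortion framework for agent memory. arXiv:2605.10870, 2026.

## Appendix A. Additional Preliminaries

Theorem 1 needs no preliminaries. The other two proofs use the following standard inequalities.

**Hoeffding–Azuma [2, 6].** Suppose each of $Z_1,\dots,Z_k\in[0,1]$ has conditional mean $p$ given its predecessors. Then, for $z>0$,

$$
\Pr\Bigl(\Bigl|\sum_{j=1}^k Z_j-kp\Bigr|\ge z\Bigr)\le2\exp(-2z^2/k). \tag{6}
$$

This applies to the first $k$ selected observations whenever each selection is made before its observation is revealed. If fewer than $k$ are selected, pad the sequence with the constant $p$.

**Chernoff.** If $Y$ is binomial with mean $\lambda$ and $0<\theta\le1$, then

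$$
\Pr(|Y-\lambda|\ge\theta\lambda)\le2\exp(-\theta^2\lambda/3). \tag{7}
$$

## Appendix B. Proofs of the Regret Guarantees

### B.1 Proof of the stated upper bound

*Proof of Theorem 1.* At time $t_2=2$, the only nonempty cluster is $\{X_1\}$. One action has been played there once, and its radius in (2) is

$$
\sqrt{\tfrac12\log(16NA/\delta)}\ \ge\ \sqrt{\log4}\ >\ 1.
$$

The other actions are unplayed. Every interval is therefore $[0,1]$, so $\overline\Delta_2(X_1,a)=1$ for all $a$, and $\epsilon^{\rm cert}_2=1$.

For $T\ge3$, the maximum in (3) includes $e=2$ and no price exceeds one. Thus $\bar\epsilon^{\rm cert}_T=1$ and $\mathrm{Reg}(T)\le T=T\bar\epsilon^{\rm cert}_T$. For $T\le2$, we have $\mathrm{Reg}(T)\le2$. Since $AN_TB_T\ge1$, (1) follows. $\square$

### B.2 Proof of the upper bound with the guard

*Proof of Theorem 2.* Call a round *unlisted* if its context had not been seen when its epoch began. We charge regret one to each forced or unlisted round, and the epoch's price to each remaining round.

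**Forced rounds.** Each forced round increments a count $n_t(x,a)$ that is below $B_T$. There are therefore at most $AN_TB_T$ of them.

**Unlisted rounds.** Let $F$ be their number up to time $T$. Let $u_t$ be the total probability of the contexts not seen before round $t$, and put $U=\sum_{t\le T}u_t$. The sequence $u_t$ is nonincreasing.

Given the past, round $t$ shows a new context with probability $u_t$. It is unlisted with probability $u_{t_{e(t)}}\le u_{\lceil t/2\rceil}$, and these latter probabilities sum to at most $2U$. An indicator $J$ of mean $p$ satisfies $\mathbb E\,2^J\le\exp(p)$ and $\mathbb E\,2^{-J}\le\exp(-p/2)$. Conditioning round by round gives $\mathbb EV\le1$ and $\mathbb EW\le1$ for

$$
V=2^F\exp(-2U),\qquad W=2^{-N_T}\exp(U/2).
$$

By Markov's inequality, both are at most $12/\delta$ except with probability $\delta/6$. In that case $2^{F-4N_T}=VW^4\le(12/\delta)^5$, so

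$$
F\le4N_T+5\log_2(12/\delta).
$$

**Remaining rounds.** By (6), the average of the first $k$ rewards of $(x,a)$ differs from $\mu(x,a)$ by more than $\sqrt{L_k/(2k)}$ with probability at most $\delta/(2NAk^2)$. The sum over $x,a,k$ is $\pi^2\delta/12<5\delta/6$.

Outside these events, every interval (2) contains its true mean, because $n_t(x,a)\le t$ and $L_t$ is increasing. Hence $\Delta\le\overline\Delta_t$ for all $t$. If round $t$ of epoch $e$ is neither forced nor unlisted, then $X_t\in C_{e,m}$ and $A_t\in\mathcal A_{e,m}$ for its slot $m$. By (5),

$$
\Delta(X_t,A_t)\le\overline\Delta_{t_e}(X_t,A_t)\le\epsilon^{\rm cert}_e .
$$

These rounds contribute at most $S_T$. The two failure probabilities sum to less than $\delta$. $\square$

### B.3 Proof of the lower bound without the guard

*Proof of Theorem 3.* We arrange for $B_t$ to increase exactly when the last epoch begins. Let $r$ be a large integer. All asymptotic statements refer to $r\to\infty$ and are uniform over rounds $t\le2\cdot4^r$.

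**Parameters.** Set

$$
\sigma=2^r,\qquad \tau=4^r,\qquad b=r^5,\qquad
N=\Bigl\lfloor\frac{3\sigma}{8b}\Bigr\rfloor,\qquad
w=\Bigl\lfloor\frac{\sigma}{2r^2}\Bigr\rfloor,\qquad
\gamma^2=\frac{16\log2}{r+1/r}.
$$

Choose $\delta$ so that $8L_{\tau-1}/\gamma^2=b$. Then $\log(1/\delta)$, $L_t$ and $\ell_t$ are all $\Theta(r^4)$. Moreover $B_t=\lceil\beta(t)\rceil$, where

$$
\beta(t)=b+(r+1/r)\log_2\frac{t}{\tau-1}.
$$

In particular,

$$
b-3r^2\le B_t\le b\quad(t<\tau),\qquad b<B_t\le b+2r\quad(\tau\le t\le2\tau). \tag{8}
$$

Put

$$
k_*=\lceil5000\,\ell_\tau\rceil,\qquad
v=\sqrt{\frac{2\ell_\tau}{k_*-1/2}},\qquad
T=\lfloor(1+v^2/16)\tau\rfloor .
$$

Then $k_*=\Theta(r^4)$ and $v\to1/50$. Since $\ell_t-\ell_\tau=2\log(t/\tau)$,

$$
k_*-\tfrac12\le 2\ell_t/v^2\le k_*-\tfrac14\qquad(\tau\le t\le T). \tag{9}
$$

**Instance.** All contexts share one query, and rewards are deterministic.

| Context | Probability | Reward of action 1 | Reward of action 2 |
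|---|---|---|---|
| one common context $y$ | $1/2$ | $0$ | $0$ |
| each of $N-1$ rare contexts | $1/(2N-2)$ | $1$ | $2v$ |

Action 1 is optimal everywhere, and $ANB_T=O(\sigma)=O(\sqrt T)$. Call the action with the larger index, after tie-breaking, the *proposal* of a round, whether or not the round is forced. As there is one slot, the proposal is determined before the context is drawn.

**Typical events.** Let $\mathcal Z$ be the set of rare contexts $x$ with $n_\tau(x,2)>b$. With probability $1-o(1)$, the following all hold through round $2\tau$.

- **(E1)** In every interval of $s$ rounds, the number of rare draws is within $r\sqrt s$ of $s/2$.
- **(E2)** In every epoch, the first $k$ rounds that propose action 1 contain at least $k/2-r\sqrt k$ rare draws, for each $k$ that is reached.
- **(E3)** Each rare context is drawn at most $1.9b$ times by round $1.4\sigma$. Every context is drawn at least $2.5b$ times by round $1.9\sigma$, and at least $6r^2$ times in every interval of $w$ rounds.
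- **(E4)** If $|\mathcal Z|\le r^6$, then the rare contexts drawn in the first $2r^{14}$ rounds of the epoch starting at $\tau$ are distinct and lie outside $\mathcal Z$.

For (E1) and (E2), inequality (6) and a union bound give failure probability $O(\tau^2\exp(-2r^2))$. In (E3), the three expected counts of a rare context are asymptotic to $28b/15$, $38b/15$ and $2r^3/3$, and those of $y$ are larger. So (7) gives failure probability $N\tau\exp(-\Omega(r^3))$. Finally, $\mathcal Z$ is determined before round $\tau$, so (E4) fails with probability $O(r^{28}/N)$. We assume (E1)–(E4) from now on.

**Step 1: the prices are small.** While a context has a count below $B_1$, every visit to it increments its smaller count. By (8) and (E3),

$$
n_t(x,a)\ge B_1\ge b-3r^2\qquad\text{for all }x,a\text{ and }t>1.9\sigma. \tag{10}
$$

Since $L_t=(1+o(1))\gamma^2b/8$, every radius in (2) is then at most $(1+o(1))\gamma/4$. The empirical means are exact and action 1 is optimal, so $\overline\Delta_t(x,1)\le\gamma$. Therefore

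$$
S_T\le2\sigma+\gamma T=O\bigl(T/\sqrt{\log T}\bigr).
$$

**Step 2: from round $2\sigma$ on, action 1 is never forced.** By (8) and (E3), all visits to rare contexts through round $1.4\sigma$ are forced. During this period the two counts of each rare context differ by at most one. By (E1) and $N=o(\sigma)$, each action thus receives $(0.1+o(1))\sigma$ rare draws in $[\sigma,1.4\sigma]$.

For the rest of the epoch $[\sigma,2\sigma)$, action 1 has slot average at least $0.1-o(1)$. Action 2 has index at most $2v+o(1)=0.04+o(1)$. So action 1 is proposed in all these rounds.

Consequently, before round $2\sigma$, action 2 is played at a rare context only when forced, and hence at most $b$ times at each. By (E3), every rare $x$ has $n_{2\sigma}(x,1)\ge1.5b$. The same bound holds for $y$, which is drawn $\Omega(\sigma)$ times in $(1.4\sigma,2\sigma)$ and is forced at most $2b$ times. By (8), action 1 is not forced again through round $T$.

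**Step 3: the set $\mathcal Z$ is small.** Consider an epoch with $2\sigma\le t_e<\tau$, so that $t_e=2^{-j}\tau$ with $1\le j\le r-1$. The number

$$
\beta(t_e)=b-jr-j/r+O(r/\tau)
$$

is at distance at least $1/(2r)$ from the integers. For $|t-t_e|\le w$,

$$
|\beta(t)-\beta(t_e)|\le\frac{1+o(1)}{4r\log2}<\frac1{2r}.
$$

Thus $B_t$ is constant on this window. By (10) and (E3), the $w$ rounds before $t_e$ bring all counts to at least $B_{t_e}$. None of the first $w$ rounds of the epoch is therefore forced. The threshold rises by at most $r+2$ during the epoch, so the whole epoch has at most $N(r+2)=o(w)$ forced rounds.

Once action 2 has been played at least $32\ell_\tau$ times in the epoch, its index is at most $2v+1/4<1/3$. We claim that the index of action 1 exceeds $1/3$ throughout the epoch.

- In the first $w$ rounds, every proposal is played. Before its first play, action 1 has index $\sqrt{2\ell_t}>1$. After $k\ge1$ plays, (E2) makes its index at least $1/2-r/\sqrt k+\sqrt{2\ell_t/k}\ge1/2$. It is therefore proposed at least $w-O(r^4)\ge w/2$ times in these rounds.
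- Later, after $k\ge w/2$ proposals, it has been played at most $k$ times and has earned at least $k/2-r\sqrt k-o(w)$. Its slot average is at least $1/2-o(1)$.

This proves the claim. By Step 2, every proposal of action 2 is played, so action 2 is proposed only $O(r^4)$ times in the epoch.

A context can belong to $\mathcal Z$ only if action 2 was played there in an unforced round before $\tau$. By Step 2, this never happens before $2\sigma$. Summing over the $r-1$ epochs just considered gives $|\mathcal Z|=O(r^5)\le r^6$.

**Step 4: action 1 is locked out.** We have $B_\tau>b$. By (E4) and Step 2, every rare draw in the first $2r^{14}$ rounds of the last epoch is forced to action 2.

Consider a round $t=\tau+s\le T$ with $s\ge r^{14}$. Suppose that action 1 has so far been played $k$ times in this epoch, always at $y$. By (E1), the two indices are

$$
I_1=\sqrt{\frac{2\ell_t}{\max\{1,k\}}},\qquad
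I_2=\frac{vs\,(1+O(r^{-6}))}{s-k}+\sqrt{\frac{2\ell_t}{s-k}} .
$$

Using (9) and $k_*=\Theta(r^4)$, we obtain

$$
\begin{aligned}
k<k_*&\ \Longrightarrow\ I_1\ge v\bigl(1+\Omega(r^{-4})\bigr)>v\bigl(1+O(r^{-5})\bigr)\ge I_2,\\
k\ge k_*&\ \Longrightarrow\ I_1\le v\bigl(1-\Omega(r^{-4})\bigr)<v\bigl(1-O(r^{-6})\bigr)\le I_2 .
\end{aligned}
$$

So in such a round, action 1 is proposed exactly when $k<k_*$.

The rounds with $r^{14}\le s<2r^{14}$ contain at least $r^{14}/3$ draws of $y$, of which $O(r^5)$ are forced. By the end of these rounds, action 1 has therefore been played at least $k_*$ times in the epoch, always at $y$. By induction on $t$, it is neither proposed nor forced again through round $T$.

Every rare draw in $[\tau,T]$ thus incurs regret $1-2v$. By (E1) and $v\to1/50$, for large $r$,

$$
\mathrm{Reg}(T)\ge(1-2v)\bigl(\tfrac12-o(1)\bigr)(T-\tau)
=\Bigl(\frac{0.48}{40001}-o(1)\Bigr)T\ge10^{-5}\,T .
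$$

The right side of (4) is $o(T)$ on the same event, whose probability tends to one while $\delta\to0$. $\square$

## Appendix C. Scope and Limitations

**What is proved for which algorithm.** Theorems 1 and 3 concern DeMem as specified in [14]. Theorem 2 concerns the guarded variant. It bounds regret by the certified prices of that variant's own run, and it does not assert that these prices approach the optimal $K$-state distortion.

**Range of the counterexample.** Theorem 3 is asymptotic and uses tuned parameters, including $\delta=\exp(-\Theta(\log^4T))$. This suffices to rule out (4) as a general guarantee, but it does not show that the failure is common in practice. We neither use nor reassess the structural results, the minimax lower bound or the experiments of [14].
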